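\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\agm}{agm}
\newcommand{\NE}{\mathbf{H}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\begin{frontmatter}

\title{The maximum von Neumann entropy of simple planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The von Neumann graph entropy of a graph on $n$ vertices is close to $\ln n$ when its Laplacian spectrum is nearly flat. We determine how close it can be for planar graphs. The maximum over simple unweighted planar graphs is $\ln n-c-\Theta(1/n)$, where $c=0.10557\ldots$ is an explicit constant of the triangular lattice. Every sequence of such graphs that comes within $o(1)$ of the maximum converges locally to this lattice. As an application, $c$ is the least asymptotic error of the Radial Projection approximation on such graphs when they have no isolated vertices and maximum degree $o(n/\ln^2 n)$.
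\end{abstract}

\end{frontmatter}

\section{Introduction}

Von Neumann graph entropy (VNGE) was introduced by Braunstein, Ghosh and Severini \cite{BGS}, and Passerini and Severini \cite{PS} interpreted it as a measure of regularity. Its definition involves the whole Laplacian spectrum, so much work has gone into cheaper substitutes. Chen et al.\ \cite{Chen} used a quadratic approximation. Choi, He, Hu and Shi \cite{Choi} proposed three more, all centered at the flat spectrum $(1/n,\ldots,1/n)$. They remarked that, because of Weyl's law, the eigenvalues of a planar graph should not concentrate near $1/n$.

This remark suggests an extremal question. \emph{How flat can the spectrum of a planar graph be, as measured by its entropy, and which planar graphs are the flattest?}

\subsection{Von Neumann graph entropy}

Graphs are simple and unweighted unless stated otherwise. Let $G$ have $n$ vertices, $m\geq1$ edges, degrees $d_v$ and Laplacian $\bm L$. Put
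\[
\bm\rho_G=\frac{\bm L}{\tr\bm L},\qquad \NE(G)=-\tr(\bm\rho_G\ln\bm\rho_G),\qquad \D(G)=\ln n-\NE(G).
\]
We call $\D(G)$ the \emph{deficit}. It is the relative entropy of the spectrum with respect to the flat one.

The complete graph maximizes $\NE$, with value $\ln(n-1)$ \cite{BGS}. Dairyko et al.\ \cite{Dairyko} studied the extremal problems for connected graphs and for trees. They also showed that adding an edge can lower the entropy, so our question does not simply reduce to triangulations. Liu, Fu and Wang \cite{LFW} proved that $\NE(G)$ lies at most one nat below the entropy of the degree sequence, and never above it. The best upper bound in terms of $n$ and the purity $\tr\bm\rho_G^2$ follows from work of Harremo\"es and Tops\o e \cite{HT}. For large triangulations with almost all degrees equal to $6$ and no large degrees, all these upper bounds are $\ln n-o(1)$. We know of no earlier work on the maximum over planar graphs.

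\subsection{Planar graphs}

Let
\begin{equation}\label{eq:c}
c=\frac56-\frac{\sqrt3}{\pi}-\ln6+\frac5\pi\sum_{k\ge1}\frac{\sin(k\pi/3)}{k^2}=0.105574\ldots .
\end{equation}
We prove that every planar graph with $n_*$ vertices of degree other than $6$ satisfies
\[
\NE(G)\le\ln n-c-\frac{n_*}{3000\,n}
\]
(Theorem \ref{thm:main}). There is no assumption on degrees, faces or connectivity. In particular, the effective rank $e^{\NE(G)}$ is always less than $0.9\,n$. The bound is attained up to $O(1/n)$ (Theorem \ref{thm:sharp}), and graphs that attain it up to $o(1)$ look like the triangular lattice around almost every vertex (Theorem \ref{thm:local}).

We write the deficit as a term depending on the degrees plus a positive sum over closed walks. A vertex of degree $5$ or $7$ adds only about $1/(72n)$ to the first term, while it affects closed walks of every length. To control this effect we separate the closed walks that can be contracted by cutting corners of triangles. These are counted by an algebraic system which is stable under changes of degree. The other walks carry so little weight that we can discard each one that meets or surrounds a defect.

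Several ingredients are borrowed. Expansions in closed walks are standard \cite{LL,Lyons}. The contraction is in the spirit of Dehn's algorithm, and its generating functions resemble those of random walks on trees \cite{Woess}. Playing a local convex bound against Euler's formula goes back to Fejes T\'oth; see \cite{BPT} for a crystallization theorem proved this way. The use of Toeplitz determinants to measure the span of a walk goes back to Kac \cite{Kac}.

\section{Comparison with the Triangular Lattice}\label{sec:compare}

Deleting isolated vertices does not change $\NE$, so in this section $G$ has none. A \emph{dart} is an oriented edge, and $\bar e$ is the reverse of the dart $e$. The symbols $\E$ and $\P$ refer to a uniformly random dart $e$, and $d$ is the degree of its head. The degree of its tail has the same law. Put
\[
\nu=\E(6/d)=3n/m .
\]
For $s>0$, the \emph{weight} of a walk is the product of $1/(d_v+s)$ over the tails $v$ of its steps. We always write $y=6+s$ and $z=6/y$.

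\subsection{Closed walks}

\begin{lemma}\label{lem:walks}
The following hold.
\begin{itemize}
\item[(1)] $\D(G)=\E\ln(d/6)+\ln\nu+\Gamma$, where
\[
\Gamma=\frac1{2m}\int_0^\infty s\sum_v\Big[(\bm L+s)^{-1}_{vv}-\frac1{d_v+s}\Big]ds .
\]
The bracket is $1/(d_v+s)$ times the total weight of the closed walks at $v$ of positive length. Moreover, $\E\ln(d/6)+\ln\nu\geq0$.
\item[(2)] $\D(G)\ge n/(4m)=\nu/12$. This also holds if the edges have positive weights.
\end{itemize}
\end{lemma}
\begin{proof}
(1) We have $\int_0^T\frac{s\,ds}{x+s}=T-x\ln T+x\ln x+o(1)$ as $T\to\infty$. The eigenvalues and the degrees have the same sum, so $2m\Gamma=\tr(\bm L\ln\bm L)-\sum_vd_v\ln d_v$. This is the stated identity. The description of the bracket is the Neumann series of $\bm L+s$ about its diagonal. The last quantity is the relative entropy of $(d_v/2m)_v$ with respect to the uniform distribution.

(2) Scale the edge weights $w_{uv}$ so that the weighted degrees $s_v$ have mean $1$. In this paragraph choose the dart $(u,v)$ with probability $w_{uv}/n$, and put $D_0=\E\ln s_u\ge0$. Use the expansion in (1), keep only the walks of length two, and integrate by parts. This gives
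\[
\D(G)-D_0\ge\frac1{2n}\sum_{(u,v)}\int_0^\infty\frac{w_{uv}^2\,ds}{(s_u+s)(s_v+s)}\ge\E\frac{w_{uv}}{s_u+s_v}.
\]
Now $\E\ln w_{uv}\ge\ln(n/2m)$. Since $s_u+s_v=s_us_v(1/s_u+1/s_v)$ and $\E(1/s_u)=1$, we also have $\E\ln(s_u+s_v)\le2D_0+\ln2$. By Jensen's inequality,
\[
\D(G)\ge D_0+\frac n{4m}e^{-2D_0}\ge\frac n{4m},
\]
where the last step uses $n\le2m$.
\end{proof}

Let $\T$ be the triangular lattice, and let $6^kp_k$ be the number of closed walks of length $k$ at its origin. Thus
\[
(p_0,\ldots,p_5)=\Big(1,\,0,\,\frac16,\,\frac1{18},\,\frac5{72},\,\frac5{108}\Big).
\]
Since $\int_0^\infty sy^{-k-1}ds=6^{1-k}/(k(k-1))$, the analogue of $\Gamma$ for $\T$ is the last sum in the next lemma.

\begin{lemma}\label{lem:c}
We have
\[
\sum_{k\ge2}\frac{p_k}{k}=0.1764297\ldots,\qquad\sum_{k\ge2}\frac{p_k}{k-1}=\frac56-\frac{\sqrt3}\pi,\qquad\sum_{k\ge2}\frac{p_k}{k(k-1)}=c .
\]
\end{lemma}
\begin{proof}
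The number $\ln6-\sum p_k/k$ is the spanning tree constant of $\T$, which equals $\frac5\pi\sum k^{-2}\sin(k\pi/3)=1.6153297\ldots$ \cite{Wu,SW}. The known recurrence for the walk counts \cite{OEIS} reads
\[
6k^2p_k=k(k-1)p_{k-1}+4(k-1)^2p_{k-2}+(k-1)(k-2)p_{k-3}.
\]
With $v_k=(k+1)p_k$ and $v_{-1}=0$, it becomes
\[
6p_k/(k-1)=-6v_k+v_{k-1}+4v_{k-2}+v_{k-3}.
\]
The sum over $k\ge2$ telescopes to $5-12\lim v_k$. The local limit theorem gives $\lim v_k=\sqrt3/(2\pi)$. The third sum is the second minus the first.
\end{proof}

\subsection{Reduction of walks}

Now let $G$ be planar, and embed each component in a sphere. Let $\sigma e$ be the dart that follows $e$ counterclockwise around its tail. The pair $(e,\sigma e)$ is a \emph{corner}. A corner is \emph{good} if its face is a triangle whose three vertices have degree at least $3$. Let $\varepsilon$ be the proportion of corners that are not good. Then $\nu\geq1$ and
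\begin{equation}\label{eq:euler}
\varepsilon\le2(\nu-1)+3\P(d\le2).
\end{equation}
Indeed, in a component with $n'\ge3$ vertices and $m'$ edges, the face lengths satisfy $\sum(|f|-3)=3n'-m'-6$. Also $|f|\le4(|f|-3)$ when $|f|\geq 4$. So at most $4(3n'-m')$ corners lie in non-triangular faces, and this is trivially true for a single edge as well. The last term of \eqref{eq:euler} covers the triangles with a vertex of degree $2$.

We read a walk step by step while keeping a \emph{stack}. The stack is a sequence of darts leading from the starting vertex to the current one, and it is initially empty. A dart $f$ is \emph{appended} as follows. If the stack is empty, push $f$. Otherwise let $e$ be the top dart, let $d$ be the degree of its head, and write $f=\sigma^j\bar e$. We call $j$, taken modulo $d$, the \emph{index} of $f$.
\begin{itemize}
\item[(a)] If $2\le j\le d-2$, push $f$.
\item[(b)] If $j=0$, pop $e$.
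\item[(c)] Otherwise $j=\pm1$. If the corner between $\bar e$ and $f$ is not good, abort. If it is good, \emph{rotate} $e$: delete it, and append the third side $\sigma^{\mp1}e$ of the triangle to the remaining stack by the same rules.
\end{itemize}
A closed walk is \emph{reducible} if the procedure does not abort and ends with the empty stack. Otherwise it is \emph{irreducible}. Split $\Gamma=\Gamma_{\rm red}+\Gamma_{\rm irr}$ accordingly.

Start from a stack with top $e$, and consider the walks that stop at the step during which $e$ is deleted. Let $B(e)$ be the total weight of those that pop $e$. Let $R_\pm(e)$ be the total weight of those that rotate it to $\sigma^{\pm1}e$. These numbers depend only on $e$. They are probabilities for a killed random walk, so all the series below converge.

A dart pushed on top of $e$ changes its index by $\pm1$ at each rotation, until it is popped or reaches the index $\pm1$. Consider nearest-neighbor paths $j_0,\ldots,j_k$ in $\{2,\ldots,d-2\}$, with $k\geq0$. Give a step $j\to j\pm1$ the factor $R_\pm(\sigma^j\bar e)$. Let $F(e)$ be the sum over all such paths, with the final factor $B(\sigma^{j_k}\bar e)$. Let $A_\pm(e)$ be $1$ plus the sum over all such paths followed by one more step, to the index $\mp1$. Then
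\begin{equation}\label{eq:system}
B(e)=\frac1{d+s-F(e)},\qquad R_\pm(e)=B(e)A_\pm(e)\,\mathbf 1[(e,\sigma^{\pm1}e)\text{ is good}].
\end{equation}

In $\T$ these four functions are constant; call their values $B,r,F,A$. Summing over paths in $\{2,3,4\}$ gives
\begin{equation}\label{eq:flat}
A=\frac{1+r-r^2}{1-2r^2},\qquad B=\frac rA,\qquad F=\frac{3+4r}{1-2r^2}\,B,\qquad y=\frac1B+F .
\end{equation}
Call a function \emph{positive} if it is a power series in $z$ with nonnegative coefficients that converges at $z=1$. Such a function is nondecreasing and convex on $[0,1]$. The functions $B,r,F,A$ are positive. By \eqref{eq:flat},
\[
s=\frac{(1-2r-5r^2)(1-r)(1-r-4r^2)}{r(1-2r^2)(1+r-r^2)} .
\]
So $r$ increases from $0$ to $r_0=(\sqrt6-1)/5$ as $z$ goes from $0$ to $1$. At $z=1$ we have $B=1/5$, $F=1$ and $A=\sqrt6-1<1.45$.

Let $6^kq_k$ be the number of reducible closed walks of length $k$ at the origin of $\T$. The bottom dart of the stack can rotate freely. Hence, with $t=B/(1-2r)$, we have $\sum q_kz^k=y/(y-6t)=1+6\beta$, where
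\begin{equation}\label{eq:beta}
\beta=\frac t{y-6t}=\frac{r^2(1-2r^2)^2}{(1-r)^2(1+r)(1+2r)(1-r-4r^2)} .
\end{equation}
Put
\[
u_k=p_k-q_k,\qquad M_0=\sum_k\frac{u_k}{k(k-1)},\qquad M_1=\sum_k\frac{u_k}k .
\]
The final stack of an irreducible walk in $\T$ is a closed path that turns by at most $60^\circ$ between consecutive steps. Such a path has length at least $6$, so $u_k=0$ for $k\le5$. Finally, $\beta/z^2$ is positive and is less than $0.152$ at $z=1$. It follows that $s\beta<1$.

\subsection{Reducible walks}

Let $F^{(d)}$ and $A^{(d)}$ be the values of $F(e)$ and $A_\pm(e)$ when the head has degree $\min(d,6)$ and the factors in the paths are $B$ and $r$. Thus
\[
(F^{(d)},A^{(d)})=(0,1),\quad(B,1+r),\quad\Big(\frac{2B}{1-r},\frac1{1-r}\Big),\quad(F,A)
\]
for $d\le3$, $d=4$, $d=5$ and $d\ge6$, respectively. Applying $r\,\partial/\partial r$ to $F$ and $A$ in \eqref{eq:flat}, with $B$ held fixed, gives
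\[
F_*=\frac{4r(1+r)(1+2r)}{(1-2r^2)^2}\,B,\qquad A_*=\frac{r(1+2r+2r^2)}{(1-2r^2)^2}.
\]
Define
\[
\bm J=\begin{pmatrix}BF&BF_*\\1&A_*/A\end{pmatrix},\qquad(\Omega_1,\Omega_2)=(F,\;F_*+2.2A_*)\,(\bm I-\bm J)^{-1}.
\]
The entries of $\bm J$ are positive functions, because $1/A=B/r$. At $z=1$ the diagonal entries are less than $1$ and $\det(\bm I-\bm J)>0.25$. So $\bm J$ has spectral radius less than $1$ throughout. Hence $\Omega_1$, $\Omega_2$ and $\Omega_2/A$ are positive; for the last one, note that $F_*$ and $A_*$ contain the factor $r$. The differences $F-F^{(d)}$ and $A-A^{(d)}$ are sums over sets of paths, so they are positive too.

All integrals in $s$ are over $(0,\infty)$. Put
\begin{gather*}
K=\int s\beta^2ds,\qquad I(d)=\int\frac{s(2\beta-s\beta^2)}{y(d+s)}\,ds,\qquad\kappa=\int s\beta^2(2A+\Omega_2)\,ds,\\
W_d=F-F^{(d)}+(2.2+\Omega_2/A)(A-A^{(d)}),\qquad\xi(d)=\min\{1,(d-6)_+/y\}.
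\end{gather*}
The \emph{loss} of the degree $d$ is
\[
\ell(d)=(d-6)I(d)+\int s\beta^2\big(W_d+\Omega_1\xi(d)\big)ds+
\begin{cases}(d-6)K,&d\le40,\\ \int\big(2\beta+(2+4A)s\beta^2\big)ds,&d>40.\end{cases}
\]
Note that $\ell(6)=0$.

\begin{proposition}\label{prop:red}
$\Gamma_{\rm red}\ge c-M_0-\E\,\ell(d)-\kappa\varepsilon$.
\end{proposition}
\begin{proof}
Fix $s>0$.

\emph{Step 1: stability of \eqref{eq:system}.} Define the relative shortfalls
\[
x(e)=(1-B(e)/B)_+,\qquad\rho_\pm(e)=(1-R_\pm(e)/r)_+ ,
\]
and their means $\bar x=\E x$ and $\bar\rho=\E(\rho_++\rho_-)/2$. In $F(e)$ and $A_-(e)$ keep only the paths within the indices $2,3,4$. In $A_+(e)$ keep only those within $d-2,d-3,d-4$. Apply $\prod(1-t_i)\ge1-\sum t_i$, valid for $t_i\in[0,1]$, to each path. We get
\[
F(e)\ge F^{(d)}-\phi(e),\qquad A_\pm(e)\ge A^{(d)}-\alpha_\pm(e).
\]
Here $\phi(e)$ and $\alpha_\pm(e)$ are linear combinations of the shortfalls at the darts $\sigma^{\pm j}\bar e$, $j=2,3,4$. For every $d$ we use the nonnegative coefficients that arise for $d=6$; a smaller degree only has fewer paths. Each map $e\mapsto\sigma^{j}\bar e$ permutes the darts. By this and the left--right symmetry of the paths,
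\[
\E\phi=F\bar x+F_*\bar\rho,\qquad\E(\alpha_++\alpha_-)/2=A_*\bar\rho .
\]

If $d\le5$, then $B(e)\ge1/(5+s)\ge B$, since $F\le1$. If $d\ge6$, then $1/B(e)\le1/B+d-6+\phi(e)$, and so
\[
x(e)\le\frac{d-6}{d+s-F}+B\phi(e).
\]
In both cases $x(e)\le\xi(d)+B\phi(e)$. By \eqref{eq:system},
\[
\rho_\pm(e)\le\mathbf 1[(e,\sigma^{\pm1}e)\text{ is not good}]+x(e)+\big(A-A^{(d)}+\alpha_\pm(e)\big)/A .
\]
Averaging gives the entrywise inequality
\[
\binom{\bar x}{\bar\rho}\le\binom{\E\xi(d)}{\varepsilon+\E(A-A^{(d)})/A}+\bm J\binom{\bar x}{\bar\rho}.
\]
Since $(\bm I-\bm J)^{-1}$ has nonnegative entries,
\begin{equation}\label{eq:deep}
F\bar x+(F_*+2.2A_*)\bar\rho\le\Omega_1\E\xi(d)+\Omega_2\big(\varepsilon+\E(A-A^{(d)})/A\big).
\end{equation}

\emph{Step 2: symmetrization at the root.} Let $g_v$ be $1/(d_v+s)$ times the total weight of the reducible closed walks at $v$, including the trivial one. Then $g_v=1/(d_v+s-E_v)$. Here $E_v$ is a sum over all sequences $e_0,\ldots,e_k$ of darts leaving $v$ in which consecutive darts form a good corner. The summand is $\prod_iB(e_i)$ times a factor $A_\pm(e_i)$ for each step $e_i\to\sigma^{\pm1}e_i$.

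For a good corner $(e,\sigma e)$ put
\[
a(e)=\sqrt{\min(A_+(e),A)\,\min(A_-(\sigma e),A)},
\]
and for other corners put $a(e)=0$. Pair each sequence with its reverse and use the AM--GM inequality. This shows that $E_v$ can only decrease if every step across the corner $(e,\sigma e)$ is given the factor $a(e)$.

Let $\bm M$ be the symmetric matrix indexed by $0$ and the darts leaving $v$, with
\[
\bm M_{00}=d_v+s,\quad\bm M_{0e}=-1,\quad\bm M_{ee}=1/B(e),\quad\bm M_{e,\sigma e}=-a(e)\ \text{at good corners},
\]
and all other entries zero. The $(0,0)$ entry of the Neumann series of $\bm M$ about its diagonal is at most $g_v$. The graph of $\bm M$ is connected, so the series converges and $\bm M$ is positive definite. Therefore
\begin{equation}\label{eq:var}
g_v\ge(\bm M^{-1})_{00}\ge2X_0-X^{\mathsf T}\bm MX\qquad\text{for every vector }X.
\end{equation}
We have $A_\pm(e)\ge1$, and $\sqrt{u}\ge1-0.55(1-u)$ for $1/1.45\le u\le1$. Hence
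\begin{equation}\label{eq:a}
2\E a(e)\ge2A-2A\varepsilon-2.2\big(\E(A-A^{(d)})+A_*\bar\rho\big).
\end{equation}

\emph{Step 3: the test vector.} Call a dart \emph{heavy} if its head has degree greater than $40$, and \emph{light} otherwise. Let $d_v'$ be the number of light darts leaving $v$. In \eqref{eq:var}, take $X_e=\beta$ on light darts and $X_e=0$ on heavy darts, and optimize $X_0$. Then
\[
g_v\ge\frac{(1+\beta d_v')^2}{d_v+s}-\beta^2\sum_{e\text{ light}}\frac1{B(e)}+2\beta^2\sum_{e,\,\sigma e\text{ light}}a(e).
\]
We may replace $d_v'$ by $d_v$ and extend the last sum to all corners, at a cost of $2\beta/s+2\beta^2+4A\beta^2$ for each heavy dart. Put $d^*=d$ for light darts and $d^*=6$ for heavy ones. The middle sum is at most the sum of $d^*+s-F^{(d)}+\phi(e)$ over all darts leaving $v$. Also
\[
\frac{(1+\beta d_v)^2-1}{d_v+s}=d_v\Big(\beta^2+\frac{2\beta-s\beta^2}{d_v+s}\Big).
\]
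From $y-F-2A=1/t$ and \eqref{eq:beta} we get
\[
\beta^2+\frac{2\beta-s\beta^2}{y}-\beta^2(y-F-2A)=\frac\beta y .
\]
Summing over $v$ and using \eqref{eq:a}, we obtain
\begin{align*}
\frac1{2m}\sum_v\Big[g_v-\frac1{d_v+s}\Big]\ge{}&\frac\beta y-\E\frac{(d-6)(2\beta-s\beta^2)}{y(d+s)}\\
&-\beta^2\,\E\big[d^*-6+F-F^{(d)}+2.2(A-A^{(d)})\big]\\
&-\beta^2\big[2A\varepsilon+F\bar x+(F_*+2.2A_*)\bar\rho\big]\\
&-\big(2\beta/s+(2+4A)\beta^2\big)\,\P(d>40).
\end{align*}
Insert \eqref{eq:deep}, multiply by $s$ and integrate. The first term gives $\sum q_k/(k(k-1))=c-M_0$.
\end{proof}

\subsection{Irreducible walks}

Draw $\T$ with horizontal rows. The \emph{row hull} $C(\gamma)$ of a closed walk $\gamma$ contains, in each row that $\gamma$ visits, all vertices from the leftmost visited one to the rightmost. Let
\[
h_0=\sum_\gamma\frac{6^{-k}\,|C(\gamma)|}{k(k-1)},
\]
where $\gamma$ runs over the irreducible closed walks at the origin and $k$ is the length of $\gamma$.

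\begin{proposition}\label{prop:irr}
$\Gamma_{\rm irr}\ge M_0-h_0\big(\P(d\ne6)+2\varepsilon\big)$.
\end{proposition}
\begin{proof}
Fix a dart $f_0$ leaving the origin, and an irreducible closed walk $\gamma$ that starts with $f_0$. Fix a spanning tree of the subgraph induced on $C=C(\gamma)$. Each lattice dart $f$ with tail in $C$ is reached from $f_0$ by rotations $\sigma$ and by reversals of tree edges. Choose these words consistently along the tree, using at most five rotations at each vertex. Applying the same word in $G$ defines a permutation $\Pi_f$ of the darts of $G$.

Let $e$ be a random dart of $G$. With probability at least $1-|C|\,\P(d\ne6)$, the images of all vertices of $C$ have degree $6$. In that case the map $f\mapsto\Pi_fe$ commutes with $\sigma$, and with reversal on tree edges.

There are at most $2|C|$ induced edges outside the tree. Each of them forms a cycle with the tree. A vertex enclosed by this cycle has vertices of the cycle on both sides in its row, so it belongs to $C$. Treat these edges in increasing order of the number of enclosed triangles. For the current edge, consider the enclosed triangle adjacent to it. The map already commutes with reversal on the other two sides. If the corner between those sides is mapped to a good corner, then it commutes with reversal on the current edge as well. Each such corner is mapped to a uniformly random corner.

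So, with probability at least $1-|C|(\P(d\ne6)+2\varepsilon)$, the walk $\gamma$ is mapped to a closed walk of $G$ that starts with $e$ and visits only vertices of degree $6$. Its first dart and its turns determine the pair $(e,\gamma)$. The stack procedure acts on its indices exactly as on those of $\gamma$, unless it aborts. Hence the image is irreducible. It contributes $6^{1-k}/(k(k-1))$ to $2m\Gamma_{\rm irr}$. Now sum over $e$ and $\gamma$, noting that one sixth of the walks start with $f_0$.
\end{proof}

\section{Numerical bounds}\label{sec:numbers}

The constants of Section \ref{sec:compare} do not depend on $G$. We bound them using finitely many values of explicit functions.

\subsection{Size of the row hull}

\begin{lemma}\label{lem:unvisited}
Let $V(\gamma)$ be the set of vertices visited by $\gamma$. Summing over all closed walks $\gamma$ at the origin, of length $k\geq2$, we have
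\[
\sum_\gamma\frac{6^{-k}\,|C(\gamma)\setminus V(\gamma)|}{k(k-1)}\le\frac3{2048}\Big(\frac{\pi^2}6-1\Big)<0.00095 .
\]
Moreover, with $w=\sqrt{y+3}$,
\begin{equation}\label{eq:agm}
\sum_kp_kz^k=\frac y{\agm(U_0,V_0)},\qquad U_0^2=(w-1)^3(w+3),\quad V_0^2=(w+1)^3(w-3),
\end{equation}
where $\agm$ is the arithmetic--geometric mean.
\end{lemma}
\begin{proof}
Give every closed walk of length $k\geq1$ in $\T$, with any starting point, the mass $y^{-k}/k$. Let $\bm G$ be the Green matrix $\sum_ky^{-k}\bm A^k$, where $\bm A$ is the adjacency operator of $\T$. The mass of the walks that meet a finite set $S$ is $\ln\det\bm G_{S\times S}$ \cite[Chapter 9]{LL}. On a row, $\bm G$ is a Toeplitz matrix with symbol
\[
\frac y{\sqrt{(y-2\cos\theta)^2-16\cos^2(\theta/2)}}=\frac{y\sqrt{ab}}{|1-ae^{i\theta}|\,|1-be^{i\theta}|},
\]
where $a,b\in(0,1)$ satisfy $a+1/a=y+2+2w$ and $b+1/b=y+2-2w$. We have $U_0=(1-a)(1+b)/\sqrt{ab}$ and $V_0=(1+a)(1-b)/\sqrt{ab}$. Averaging the symbol, Gauss's integral for the $\agm$ gives \eqref{eq:agm}. Let $(U_j,V_j)$ be the successive arithmetic and geometric means.

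The logarithm of the symbol has Fourier coefficients $c_0=\ln(y\sqrt{ab})$ and $c_{\pm j}=(a^j+b^j)/(2j)$. The strong Szeg\H o theorem \cite{Kac,BS} states that the $N\times N$ determinants $D_N$ satisfy
\[
\ln D_N=Nc_0+\sum_{j\ge1}jc_j^2+o(1).
\]
The origin lies in the row hull exactly when the walk meets both closed half-rows at the origin. By inclusion--exclusion, the mass of these walks is
\[
\lim_{N\to\infty}(2\ln D_{N+1}-\ln D_{2N+1})=c_0-\tfrac14\ln\big[(1-a^2)(1-b^2)(1-ab)^2\big]=\ln(y/V_2).
\]
Subtract the mass $\ln D_1$ of the walks that visit the origin, and use translation invariance. With $X=U_1^2/V_1^2$, we get
\[
\sum_\gamma\frac{y^{-k}}k|C(\gamma)\setminus V(\gamma)|=\ln\frac{\agm(U_0,V_0)}{V_2}\le\ln\frac{U_3}{V_2}=2\ln\cosh\frac{\ln X}8\le\frac{\ln^2X}{64}.
\]
A direct calculation gives
\[
X(X-1)=\frac{16(s+9)}{s(s+8)^3}\le\frac9{32s}.
\]
So $\ln X>x$ forces $s<9/(32e^x(e^x-1))$, and
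\[
\int\ln^2X\,ds\le\frac9{16}\int_0^\infty\frac{x\,dx}{e^x(e^x-1)}=\frac9{16}\Big(\frac{\pi^2}6-1\Big).
\]
The claim follows because $\frac16\int y^{-k}ds=6^{-k}/(k-1)$.
\end{proof}

\begin{lemma}\label{lem:h}
We have $0.00814\le M_1\le0.00815$, $M_0\le0.00042$ and $h_0\le0.0079$.
\end{lemma}
\begin{proof}
Regard $y$ as a function of $r$. Partial fractions give $-y'(r)/(y-6t)=1/r+\Theta'(r)$, where
\begin{align*}
\Theta(r)={}&\ln(1-2r^2)-5\ln(1+r-r^2)+\tfrac23\ln(1+2r)+\frac r{1-r}+\tfrac{37}{12}\ln(1-r)\\
&+\tfrac{13}8\ln(1-r-4r^2)+\frac{3\sqrt{17}}8\ln\frac{2+(\sqrt{17}-1)r}{2-(\sqrt{17}+1)r}.
\end{align*}
Since $ry\to1$ as $r\to0$,
\[
\sum_{k\ge2}\frac{q_k}k=\int_6^\infty\Big(\frac1{y-6t}-\frac1y\Big)dy=\Theta(r_0)+\ln(6r_0)=0.168285\ldots .
\]
With Lemma \ref{lem:c}, this gives the bounds on $M_1$.

At $r=0.2$ we have $y=6.95952\ldots$ and $z>0.862$. At this point \eqref{eq:agm} gives $\sum p_kz^k<1.2985$, and \eqref{eq:beta} gives $\sum q_kz^k>1.2952$. The inequality
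\[
\frac1{k-1}\le0.02+0.075\,k\,(0.862)^k
\]
holds for $6\le k\le50$ by evaluation, and trivially for $k>50$. Hence $M_0\le0.02M_1+0.075\cdot0.0033<0.00042$.

It remains to count the visited vertices of irreducible walks. We first claim that, for any stack in $\T$, the walks that end on first returning to this stack have total weight at least
\[
f=\frac{F+Ar}y+\frac{1+2r}{y^2}.
\]
Let $e$ be the top dart. Choose $e'=\sigma^{\pm1}e$ so that it can be pushed onto the stack below $e$. There are five disjoint families of such walks.
\begin{itemize}
\item Push a dart and return without deleting $e$. The weight is $F/y$.
\item Pop $e$ at once and push it again. The weight is $1/y^2$.
\item Rotate $e$ to $e'$ without first returning, then rotate $e'$ to $e$. The weight is $Ar/y$.
\item Rotate $e$ to $e'$ without first returning, then pop $e'$ and push $e$. The weight is $AB/y^2=r/y^2$.
\item Pop $e$ at once, push $e'$, then rotate $e'$ to $e$. The weight is $r/y^2$.
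\end{itemize}
For the empty stack the weight is $6t/y$. This is at least $f$, because $F\le3t$, $Ar=A^2B\le t$ and $(1+2r)/y\le t$. The claim follows.

Let $N(\gamma)$ be the number of distinct stacks at the times $0,\ldots,k$. If $\gamma$ is irreducible, its first and last stacks differ but end at the same vertex. So $|V(\gamma)|\le N(\gamma)-1$. Take an irreducible walk with a marked time, and insert a first-return walk at that time. The result is an irreducible walk with a marked time at which a stack is repeated. This operation is injective, and $\gamma$ has $k+1-N(\gamma)$ such times. Therefore
\[
\sum_{\gamma\text{ irreducible}}y^{-k}|V(\gamma)|\le\sum_kku_kz^k-f\sum_k(k+1)u_kz^k .
\]
Integrate over $[0,1]$ against $(1-z)z^{-2}dz$, which sends $z^k$ to $1/(k(k-1))$. The first sum on the right gives $M_1+M_0$. The measure $\sum(k+1)u_kz^{k-2}(1-z)\,dz$ has mass $M_1+2M_0$ and mean $M_1/(M_1+2M_0)>0.906$. The function $f$ is positive, and at $r=0.22$ we have $z<0.906$ and $f>0.185$. Jensen's inequality and Lemma \ref{lem:unvisited} now give
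\[
h_0\le M_1+M_0-0.185(M_1+2M_0)+0.00095<0.0079 .\qedhere
\]
\end{proof}

\subsection{Losses of the degrees}

Put $Y_5=\int s\beta^2W_5\,ds$ and $Y_7=\int s\beta^2\Omega_1y^{-1}ds$. Then
\[
\ell(5)=-I(5)-K+Y_5,\qquad\ell(7)=I(7)+K+Y_7 .
\]

\begin{lemma}\label{lem:numbers}
The following hold.
\begin{itemize}
\item[(1)] $K\le0.0117$, $Y_5\le0.0024$, $Y_7\le0.0027$ and $\kappa\le0.04$.
\item[(2)] $7I(7)-5I(5)\le0.0125$, $I(5)\le0.017$ and $I(5)+K\ge0.0245$.
\item[(3)] $5\ell(5)+7\ell(7)\le0.0668$ and $-0.0287\le\ell(5)\le-0.0221$.
\item[(4)] $\ell(d)\le0.052$ for $d\le3$, and $\ell(4)\le-0.0256$. For $7\le d\le40$ we have $\ell(d)\le(d-6)\ell(7)$, where $\ell(7)\le0.029$. For $d>40$ we have $\ell(d)\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Each of these integrals has the form
\[
\int s\beta^2\Phi\,ds=\int_0^1(1-z)\cdot36\beta^2z^{-3}\Phi\,dz
\]
with $\Phi$ positive. The function $36\beta^2z^{-3}\Phi$ is convex and vanishes at $0$, so it lies below its piecewise linear interpolant. Use the nodes $z_1,\ldots,z_9$ of Table \ref{tab}, with $z_0=0$ and $z_{10}=1$. Then the integral is at most $\sum_i\omega_i\Phi(z_i)$, where
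\[
\omega_i=\frac{36\beta(z_i)^2}{z_i^3}\cdot\frac{z_{i+1}-z_{i-1}}2\Big(1-\frac{z_{i-1}+z_i+z_{i+1}}3\Big).
\]
The table gives the bounds $0.01164$, $0.00236$, $0.00267$ and $0.0397$ for the four sums.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$r$&$z$&$10^3\omega$&$W_5$&$\Omega_1/y$&$2A+\Omega_2$\\
\hline
0.04&0.2293&1.31&0.042&0.009&2.20\\
0.08&0.4335&2.09&0.089&0.038&2.45\\
0.12&0.6083&2.42&0.144&0.094&2.79\\
0.16&0.7513&2.34&0.210&0.190&3.29\\
0.20&0.8621&1.69&0.296&0.354&4.08\\
0.22&0.9057&0.75&0.352&0.482&4.67\\
0.24&0.9416&0.55&0.420&0.665&5.50\\
0.26&0.9702&0.36&0.512&0.944&6.75\\
$r_0$&1&0.13&0.745&1.80&10.6\\
\hline
\end{tabular}
\caption{The values of $r$ are exact and determine the nodes. The last four columns are rounded up.}\label{tab}
\end{table}

(2) We use $\beta=\frac16\sum_{k\ge2}q_kz^k$, where $q_k=p_k$ for $k\le5$. By Lemmas \ref{lem:c} and \ref{lem:h},
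\[
0.00446\le\tau:=\sum_{k\ge6}\frac{q_k}{k(k-1)}\le0.00489 .
\]
Since $y\geq6$,
\begin{align*}
7I(7)-5I(5)&\le\int\frac{4s^2\beta\,ds}{y(y^2-1)}\le\frac{48}{35}\sum_k\frac{q_k}{k(k+1)(k+2)}\le\frac{48}{35}\Big(0.00867+\frac{5\tau}{56}\Big),\\
I(5)&\le\frac25\sum_k\frac{q_k}{k(k+1)}\le\frac25(0.03743+\tau).
\end{align*}
For the lower bound, use $1/(y(y-1))\ge y^{-2}+y^{-3}$ and $s/(y(y-1))\le0.046$. We get
\[
I(5)+0.046K\ge\frac13\Big(\sum_{k=2}^5\frac{p_k}{k(k+1)}+\frac{5\tau}7\Big)+\frac1{18}\sum_{k=2}^5\frac{p_k}{(k+1)(k+2)}\ge0.01465 .
\]
Also
\[
K=\sum_{j,k\ge2}\frac{q_jq_k}{(j+k-2)(j+k-1)}\ge0.008637+2\tau\sum_{j=2}^5\frac{30\,p_j}{(j+4)(j+5)}\ge0.01035,
\]
where the first number comes from the terms with $j,k\le5$. Hence $I(5)+K\ge0.01465+0.954\cdot0.01035>0.0245$.

(3) This follows from (1), (2) and
\[
5\ell(5)+7\ell(7)=7I(7)-5I(5)+2K+5Y_5+7Y_7 .
\]

(4) The function $I(d)$ is nonnegative and decreasing, because $s\beta<1$. Positive functions are largest at $z=1$. There we find $W_4<2$, $W_d<4.4$ for $d\le3$, and $\Omega_1<11$. So $\ell(d)\le4.4K$ for $d\le3$, and $\ell(4)\le-2(I(5)+K)+2K$.

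For $7\le d\le40$, use $I(d)\le I(7)$ and $\xi(d)\le(d-6)/y$. By (2), $I(7)\le0.014$, so $\ell(7)\leq0.029$.

For $d>40$, we have $(d-6)I(d)\le\int2s\beta y^{-1}ds\le2c$. Also $\int2\beta\,ds\le2\sum p_k/(k-1)<0.565$. Hence $\ell(d)\le2c+0.565+18.8K<1$.
\end{proof}

\section{Maximum entropy}

\begin{theorem}\label{thm:main}
Let $G$ be a simple unweighted planar graph with $n$ vertices and at least one edge. If $n_*$ of its vertices have degree other than $6$, then
\[
\NE(G)\le\ln n-c-\frac{n_*}{3000\,n}.
\]
\end{theorem}
\begin{proof}
Deleting $i$ isolated vertices lowers $\D$ by $\ln\frac n{n-i}\ge\frac in$. So we may assume that there are none.

Put $h=0.0079$. Let $\theta=1$ if we use Proposition \ref{prop:irr}, and $\theta=0$ if we use only $\Gamma_{\rm irr}\ge0$. Define
\begin{align*}
\lambda_\theta&=5\ln\tfrac65+5\ell(5)+\theta(5h+0.002),\\
\psi_\theta(d)&=\ln\frac d6+\lambda_\theta\Big(\frac6d-1\Big)-\ell(d)-\theta h\,\mathbf 1_{d\ne6}-3(\kappa+2\theta h)\,\mathbf 1_{d\le2}.
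\end{align*}
By Lemma \ref{lem:numbers} (3), $0.768\le\lambda_0\le0.8012$ and $\lambda_1=\lambda_0+0.0415$. Lemma \ref{lem:walks} (1), Propositions \ref{prop:red} and \ref{prop:irr}, and \eqref{eq:euler} give
\begin{equation}\label{eq:master}
\D(G)-c\ge\E\psi_\theta(d)+\ln\nu-(\lambda_\theta+2\kappa+4\theta h)(\nu-1)-(1-\theta)M_0 .
\end{equation}

Clearly $\psi_\theta(6)=0$. We claim that $d\,\psi_\theta(d)\ge0.002\,\theta$ for every $d\ne6$.
\begin{itemize}
\item[(i)] For $d=5$ there is equality, by the choice of $\lambda_\theta$.
\item[(ii)] For $d=7$,
\begin{align*}
7\psi_\theta(7)&=7\ln\tfrac76-5\ln\tfrac65-\big(5\ell(5)+7\ell(7)\big)-\theta(12h+0.002)\\
&\ge0.1674-0.0668-0.0968=0.0038 .
\end{align*}
\item[(iii)] For $7\le d\le40$, the value $\psi_\theta(d)$ is at least
\[
u(d)=\ln(d/6)-\lambda_\theta(1-6/d)-(d-6)\ell(7)-\theta h .
\]
The function $d^2u'(d)$ is a concave quadratic that is positive at $d=7$. So the minimum of $u$ on $[7,40]$ is at an endpoint. We have $u(7)=\psi_\theta(7)$ and $u(40)>0.18$.
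\item[(iv)] For $d>40$, we have $\psi_\theta(d)\ge\ln(41/6)-0.843-1-h>0.07$.
\item[(v)] For $d=4$, we have $\psi_0(4)\ge\ln(2/3)+0.384+0.0256>0$. For $d\le3$, we have $\psi_0(d)\ge\ln(d/6)+0.768(6/d-1)-0.052-0.12\cdot\mathbf 1_{d\le2}>0$. For all $d\leq4$, we have $\psi_1(d)\ge\psi_0(d)+0.012$.
\end{itemize}
This proves the claim. There are now three cases.

If $1\le\nu\le1.01$, take $\theta=1$. Then $\lambda_1+2\kappa+4h<0.96$, while $\ln\nu\ge0.99(\nu-1)$. So \eqref{eq:master} gives
\[
\D(G)-c\ge0.002\,\E\big(\mathbf 1_{d\ne6}/d\big)=\frac{0.002\,n_*}{2m}\ge\frac{n_*}{3000\,n}.
\]

If $1.01\le\nu\le1.272$, take $\theta=0$. Then
\[
\D(G)-c\ge\ln\nu-0.8812(\nu-1)-0.00042 .
\]
The right side is concave in $\nu$ and exceeds $0.0004>1/3000$ at both endpoints.

If $\nu\ge1.272$, then Lemma \ref{lem:walks} (2) gives $\D(G)\ge0.106>c+1/3000$.
\end{proof}

\begin{theorem}\label{thm:sharp}
The maximum of $\NE(G)$ over simple unweighted planar graphs with $n$ vertices is $\ln n-c-\Theta(1/n)$.
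\end{theorem}
\begin{proof}
Every planar graph has $n_*\ge1$, so Theorem \ref{thm:main} gives the upper bound. Adding an isolated vertex changes $\D$ by $O(1/n)$. So for the lower bound we may take $n=2N+2$ with $N$ large.

Identify the vertices of $\T$ with $\mathbb Z^2$. Write $N=ab+j$ with $a=\lfloor\sqrt N\rfloor$ and $0\le j<a$. Let $\Lambda$ be generated by $(a,-1)$ and $(j,b)$. It has index $N$ and a basis of length $O(\sqrt N)$. So its nonzero vectors have length at least a constant times $\sqrt N$.

The torus $T=\T/2\Lambda$ has $4N$ vertices. The involution $x\mapsto-x$ has four fixed points, all of them vertices. The quotient $G$ is a triangulation of the sphere with $n$ vertices and $6N$ edges. It is simple: no unit step lies in $2\mathbb Z^2$, and a sum of two unit steps lies in $2\mathbb Z^2$ only when they are equal or opposite.

Let $\varphi(x)=x\ln(x/6)$, which has bounded variation on $[0,12]$. In the natural orthonormal basis, the restriction of $\bm L(T)$ to even functions differs from $\bm L(G)$ only in four rows and columns. By interlacing, the two traces of $\varphi$ differ by $O(1)$. The characters of $T$ come in conjugate pairs with equal eigenvalues, with four exceptions. Therefore
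\[
\tr\varphi(\bm L(G))=\tfrac12\tr\varphi(\bm L(T))+O(1)=12N\sum_{k\ge2}\frac{p_k^T}{k(k-1)}+O(1),
\]
where $p_k^T$ is the return probability of the simple random walk on $T$.

The difference $p_k^T-p_k$ is the probability that the lattice walk is in $2\Lambda\setminus\{0\}$ at time $k$. By the fourth moment bound it is $O(\min\{1,k^2/N^2\})$. So the last sum is $c+O(1/N)$. Finally,
\[
\D(G)=\frac{\tr\varphi(\bm L(G))}{12N}+\ln\frac{6n}{12N}=c+O(1/n).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:local}
Let $G_n$ be simple unweighted planar graphs with $n$ vertices and $\NE(G_n)=\ln n-c-o(1)$. Then, for every fixed $k$, the ball of radius $k$ around all but $o(n)$ vertices of $G_n$ is isomorphic to the ball of radius $k$ in $\T$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} gives $n_*=o(n)$, so we may discard the isolated vertices. Since $6(n-n_*)\le2m\le6n$, we have $\nu\to1$ and $\P(d\neq6)\to0$. By \eqref{eq:euler}, $\varepsilon\to0$.

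Fix $k'\ge2k+1$. Then all but $o(n)$ vertices $v$ have only vertices of degree $6$ and good corners within distance $k'$. For such $v$, the construction in Proposition \ref{prop:irr} maps the lattice ball of radius $k'$ into $G_n$, respecting rotations and reversals. So $v$ has at least $6^jp_j$ closed walks of each length $j\le k'$.

Suppose that this map is not an isomorphism between the balls of radius $k$. Then it identifies two vertices or misses an edge. In either case $v$ has an additional closed walk of length at most $2k+1$. Let $\delta_n$ be the proportion of vertices for which this happens. By Lemma \ref{lem:walks} (1),
\[
\D(G_n)\ge\Gamma\ge\sum_{j=2}^{k'}\frac{p_j}{j(j-1)}+\frac{6^{-2k-1}\,\delta_n}{2k(2k+1)}-o(1).
\]
Letting $n\to\infty$ and then $k'\to\infty$ shows that $\delta_n\to0$.
\end{proof}

\section{Applications}

The Radial Projection $\mathbf R(G)$ of \cite{Choi} is the entropy of the distribution $\big(p,\frac{1-p}{n-1},\ldots,\frac{1-p}{n-1}\big)$, where
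\[
p=\frac1n+\sqrt{\frac{n-1}n\Big(\tr\bm\rho_G^2-\frac1n\Big)} .
\]
Choi et al.\ ask for bounds on its error. On planar graphs we can identify the least error that it can make.

\begin{proposition}
Let $G_n$ be simple unweighted planar graphs with $n$ vertices, no isolated vertices, and maximum degree $\Delta_n=o(n/\ln^2n)$. Then
\[
\liminf_{n\to\infty}\big(\mathbf R(G_n)-\NE(G_n)\big)\ge c .
\]
There are such graphs for which the error tends to $c$, and every sequence with this property has the local structure described in Theorem \ref{thm:local}.
\end{proposition}
\begin{proof}
We have $\tr\bm\rho_{G_n}^2=(\sum_vd_v^2+2m)/(2m)^2\le(\Delta_n+1)/n$. Hence $p=o(1/\ln n)$. Since $(1-p)\ln(n-1)\le\mathbf R(G_n)\le\ln n$, the error equals $\D(G_n)+o(1)$. Now apply Theorems \ref{thm:main} and \ref{thm:local}, and the triangulations constructed in Theorem \ref{thm:sharp}.
\end{proof}

Thus, on this class, $\mathbf R-c$ is still an upper bound for VNGE up to $o(1)$, and no larger constant can be subtracted.

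\section{Final remarks}

We found the maximum VNGE of simple unweighted planar graphs up to $O(1/n)$, together with the local structure of the graphs that approach it. The following questions are not settled here.
\begin{itemize}
\item[(1)] For planar graphs with positive edge weights, Lemma \ref{lem:walks} (2) and Theorem \ref{thm:sharp} place the infimum of the deficit between $1/12$ and $c$. Is it equal to $c$? Weights can equalize the degrees, which removes the gain on which our proof relies.
\item[(2)] Are the square and honeycomb lattices optimal among planar graphs of girth at least $4$ and at least $6$, respectively?
\item[(3)] We did not optimize the constant $1/3000$. Does the $\Theta(1/n)$ term in Theorem \ref{thm:sharp} have a limiting coefficient, and do the maximizers have exactly twelve vertices of degree $5$ for large $n$?
\end{itemize}

\end{document}
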